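# Emerson-Lei Inclusion for Hanoi Omega-Automata Is EXPSPACE-Complete with Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filiot, Joseph, Pérez and Sunny showed that language inclusion for Hanoi omega-automata (HOA) with Emerson-Lei acceptance is EXPSPACE-complete. We prove that universality of automata with *two states* already attains this bound. We then determine the complexity for every fixed number of states of the right-hand automaton, both for HOA and for explicitly listed alphabets, allowing parallel transitions in both models. With one state, inclusion is $\Pi_3$-complete for HOA and $\Pi_2$-complete for explicit alphabets. For explicit alphabets it is coNEXP-complete with two states and EXPSPACE-complete with three or more. The gap at two states has an unconditional form: shortest counterexamples are at most exponential for explicit alphabets and can be doubly exponential for HOA. For HOA with any fixed number of states, at least two, inclusion is PSPACE-complete under Rabin acceptance and coNP-complete under Streett acceptance. Finally, Emerson-Lei Hanoi omega-games with a nondeterministic automaton are PSPACE-complete with one state and 2EXPTIME-complete with two.

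## 1 Introduction

The Hanoi Omega-Automata format [1] is the usual way for verification and synthesis tools to exchange $\omega$-automata. It labels transitions with Boolean formulas, places colors on transitions, and allows any Boolean acceptance formula over the colors. Filiot, Joseph, Pérez and Sunny [5] recently began a study of the computational cost of these features. They proved that language inclusion is EXPSPACE-complete for Emerson-Lei acceptance and PSPACE-complete for the other standard conditions. They also introduced Hanoi omega-games, which are played on deterministic HOA and are PSPACE-complete for Emerson-Lei objectives.

**Can these bounds be improved when there are few states?** The EXPSPACE lower bound in [5] is inherited from Safra and Vardi [13], whose automata have explicit alphabets and state-based acceptance. In that model, a fixed number of states leaves only finitely many acceptance conditions and finitely many behaviors of a letter. Hardness therefore requires many states. In an HOA, the number of states bounds neither the alphabet nor the acceptance condition. Recent complementation procedures for transition-based Emerson-Lei automata [7] have bounds that remain doubly exponential in the number of colors when the number of states is fixed. We know of no earlier complexity classification of this case.

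**Do Boolean guards make inclusion harder?** The inclusion bounds of [5] are the same as for explicit alphabets, so they show no cost of the guards. Such a cost appears when the number of states is fixed. For Emerson-Lei acceptance, the guards add one level of the polynomial hierarchy at one state. At two states they raise the complexity from coNEXP to EXPSPACE. From three states on, both models are EXPSPACE-complete.

Figure 1 shows the automaton behind the main lower bound. A proposition $s$ cuts the input into windows. The acceptance formula forces a run to settle on one vector $\xi\in\{0,1\}^n$, and the guards let the run cross a window in state 1 only if the tuple of propositions $\kappa$ never equals $\xi$ there. So the automaton rejects exactly when all but finitely many windows contain all $2^n$ values of $\kappa$. A window of length $2^n$ must then contain each value exactly once. We use this to copy exponentially many bits from one half of a window to the other.

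| Source | Guard | Color | Target |
|---|---|---|---|
| 0 | $\mathsf{True}$ | $\circ$ | 0 |
| 0 | $s$ | $\star$ | 1 |
| 1 | $\neg s\wedge(\kappa_j\ne b)$ | $(j,b)$ | 1 |
| 1 | $s\wedge(\kappa_j\ne b)$ | $(j,b)$ | 0 |

**Figure 1.** A two-state HOA, where $j$ ranges over $[n]$ and $b$ over $\{0,1\}$. Its acceptance formula is $\mathsf{Inf}(\star)\wedge\bigwedge_j(\mathsf{Fin}(j,0)\vee\mathsf{Fin}(j,1))$.

**Contributions.** We classify the problem $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal B)$, where $\mathcal A$ is any Emerson-Lei automaton and $\mathcal B$ has at most $k$ states. We also classify the games whose winning plays are given by a nondeterministic Emerson-Lei HOA $\mathcal B$ with at most $k$ states. Every entry in the table is a completeness result, and all lower bounds for inclusion hold for universality.

| Problem and acceptance of $\mathcal B$ | $k=1$ | $k=2$ | fixed $k\ge3$ |
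|---|---|---|---|
| Inclusion, Emerson-Lei HOA | $\Pi_3$ | **EXPSPACE** | EXPSPACE |
| Inclusion, Emerson-Lei, explicit alphabet | $\Pi_2$ | **coNEXP** | EXPSPACE |
| Inclusion, Rabin HOA | coNP | PSPACE | PSPACE |
| Inclusion, Streett / parity / (co-)Büchi HOA | coNP | coNP | coNP |
| Games, nondeterministic Emerson-Lei HOA | PSPACE | **2EXPTIME** | 2EXPTIME |

The PSPACE and EXPSPACE upper bounds for inclusion come from [5], and the 2EXPTIME upper bound is standard. The main new arguments are the two-state simulation of Section 3 and the bound on products of $2\times2$ matrices in Section 4.3.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and identify truth values with bits. *Almost all* means all but finitely many. A letter or color *recurs* if it occurs infinitely often. The classes $\Sigma_i$ and $\Pi_i$ are the levels of the polynomial hierarchy.

**Hanoi Omega-Automata.** We use the model of [5]. An HOA has a finite set $Q$ of states, a set of initial states, and a set $\mathcal P$ of propositions. Its transitions are triples $(q,\varphi,q')$, where the *guard* $\varphi$ is a Boolean formula over $\mathcal P$. Each transition has one color in $[d]$. Letters are valuations of $\mathcal P$, and a transition reads every letter that satisfies its guard. Parallel transitions may have overlapping guards. When we need the same guard with several colors, we tacitly make its copies distinct by adding conjuncts $\mathsf{True}$.

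An *explicit automaton* instead has a listed alphabet $\Sigma$ and a set of transitions in $Q\times\Sigma\times[d]\times Q$. Here too, parallel transitions may have different colors. Our lower bounds use this in both models.

**Acceptance.** An *Emerson-Lei condition* [4] is a Boolean combination of atoms $\mathsf{Inf}(C)$ and $\mathsf{Fin}(C)$ with $C\subseteq[d]$. A set $X$ of colors satisfies $\mathsf{Inf}(C)$ if it meets $C$, and satisfies $\mathsf{Fin}(C)$ otherwise. It is *accepting* if it satisfies the condition. A word is accepted if it is read by a path from an initial state whose set of recurring colors is accepting. The size of an automaton includes its guards and its condition.

Büchi and co-Büchi conditions are single atoms $\mathsf{Inf}(E)$ and $\mathsf{Fin}(E)$. Rabin conditions have the form $\bigvee_i(\mathsf{Inf}(E_i)\wedge\mathsf{Fin}(F_i))$, and Streett conditions are their negations. Parity conditions are special Streett conditions. A *conflict condition* has the form
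$$\mathsf{Inf}(E)\wedge\bigwedge_{(c,c')\in K}\big(\mathsf{Fin}(c)\vee\mathsf{Fin}(c')\big).$$
In our constructions, *marked* transitions have color $\star$, and transitions with no stated color have color $\circ$. Unless another condition is given, it is $\mathsf{Inf}(\star)$.

**Inclusion.** The *$k$-state inclusion problem* asks whether $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal B)$, where $\mathcal A$ is any Emerson-Lei automaton and $\mathcal B$ has at most $k$ states. Either both are HOA or both are explicit. Restrictions on acceptance concern only $\mathcal B$. By [5], inclusion is in EXPSPACE for Emerson-Lei HOA and in PSPACE for Rabin HOA.

For our upper bounds we may assume that $\mathcal A$ is a Büchi automaton with accepting *states*. To see this, fix a nonempty accepting set $X$ of $\mathcal A$. A Büchi automaton of polynomial size can simulate $\mathcal A$, guess a point after which only colors of $X$ occur, and then await these colors in turn. The union of these languages over all $X$ is $\mathcal L(\mathcal A)$. Our algorithms for non-inclusion can begin by guessing $X$.

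A *counterexample* is a pair $(u,v)$ of finite words, with $v$ nonempty, such that:

- $\mathcal A$ can read $u$ from an initial state to an accepting state $f$, and $v$ from $f$ to $f$;
- $\mathcal B$ rejects $uv^\omega$.

Every nonempty $\omega$-regular language contains an ultimately periodic word, so inclusion fails exactly when a counterexample exists. We will also use the following elementary fact.

> **(L)** $\mathcal B$ accepts $uv^\omega$ if and only if some state $p$, reachable on a word in $uv^*$, has a path to itself that reads a word in $v^+$ and has an accepting set of colors.

## 3 Constraints Checked by Two States

The *tail language* $\mathcal T(\mathcal B)$ consists of the words that have a suffix accepted by $\mathcal B$ from some state, not necessarily an initial one. Tail languages can be united without adding states.

**Lemma 1.** *Let $\mathcal B_1,\dots,\mathcal B_r$ be HOA, or explicit automata, over the same alphabet and with at most $k$ states each. One can construct in polynomial time a $k$-state automaton $\mathcal B$ of the same kind with $\mathcal L(\mathcal B)=\bigcup_i\mathcal T(\mathcal B_i)$. If all $\mathcal B_i$ are Büchi, then $\mathcal B$ is Rabin. If all have conflict conditions, then $\mathcal B$ can be given a conflict condition.*

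*Proof.* Make the color sets disjoint and put all the transitions on one set of $k$ states, all initial. From every state to every state, add transitions on all letters with a fresh color $c_0$. Let $\alpha_i$ be the condition of $\mathcal B_i$, and let $D_i$ be the set of colors that do not belong to $\mathcal B_i$. Use the condition $\bigvee_i(\alpha_i\wedge\mathsf{Fin}(D_i))$.

An accepting run eventually stays within one $\mathcal B_i$ and satisfies $\alpha_i$. Conversely, the $c_0$-transitions can read any prefix and end in any state. This proves the equality. If each $\alpha_i$ is Büchi, the condition is Rabin.

If each $\alpha_i$ is a conflict condition with atom $\mathsf{Inf}(E_i)$, we obtain an equivalent condition as follows. Take $\mathsf{Inf}(\bigcup_iE_i)$, keep all conflicts, and add $(c_0,c_0)$ and all pairs of colors from different automata. ∎

**Constraints.** We consider four kinds of *constraints* on a word $w_0w_1\cdots$ of valuations. Below, $g,p,q,s$ are propositions and $\kappa$ is a tuple of propositions. An *$s$-window* is an interval $(t,t']$, where $t<t'$ are consecutive positions at which $s$ holds.

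- $\mathrm{Always}(\theta)$: almost all $w_t$ satisfy the formula $\theta$.
- $\mathrm{Often}(g)$: infinitely many $w_t$ satisfy $g$.
- $\mathrm{Wire}(p,q)$: $w_t(p)=w_{t+1}(q)$ for almost all $t$.
- $\mathrm{Cover}(s,\kappa)$: in almost all $s$-windows, $\kappa$ takes every possible value.

**Lemma 2.** *Given a finite set of constraints, one can construct in polynomial time a two-state HOA with a conflict condition that rejects exactly the words satisfying all of them. If no Cover constraint is present, Rabin acceptance can be used instead.*

*Proof.* By Lemma 1, it suffices to express the violation of each constraint as a tail language.

For $\mathrm{Always}(\theta)$, take one state with an unmarked loop on $\mathsf{True}$ and a marked loop on $\neg\theta$. For $\mathrm{Often}(g)$, take one state with only a marked loop on $\neg g$.

For $\mathrm{Wire}(p,q)$, the states 0 and 1 store the previous value of $p$. From $b$ to $b'$ there is an unmarked transition on $(p=b')\wedge(q=b)$ and a marked one on $(p=b')\wedge(q\ne b)$.

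For $\mathrm{Cover}(s,\kappa)$, take the automaton of Figure 1. After each $\star$-transition, the path up to the next return to state 0 reads exactly one window. For an accepting path there is a vector $\xi$ such that, eventually, all its colors $(j,b)$ have $b=\xi_j$. Transitions with these colors read only letters with $\kappa\ne\xi$. Hence infinitely many windows miss $\xi$.

Conversely, suppose that infinitely many windows miss some value. Then one value $\xi$ is missed by infinitely many pairwise non-adjacent windows. Enter state 1 just before each of them and stay in state 0 otherwise. At each position of such a window, use a color $(j,\xi_j)$ with $\kappa_j\ne\xi_j$. This path is accepting. ∎

**Exponential delays.** Let $N=2^n$. We apply Wire to tuples componentwise. The *clock* consists of two $(n+1)$-bit tuples $z,z'$ with the constraints
$$\mathrm{Always}(z'=z+1\bmod 2N),\qquad \mathrm{Wire}(z',z).$$
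Write $z=(e,x)$, where $e$ is the most significant bit. A word satisfying the clock eventually splits into *rows* of length $N$. Along a row, $x$ runs from 0 to $N-1$ and $e$ is constant. The bit $e$ alternates between rows.

Let $\mathrm{Delay}(p,q)$ be the property that $w_t(p)=w_{t+N}(q)$ for almost all $t$. To express it, add fresh propositions $s_i,r_i$ for $i\in\{0,1\}$, defined by Always constraints for the formulas
$$s_i\leftrightarrow(x=N-1\wedge e\ne i),\qquad r_i\leftrightarrow\big((e=i\wedge p)\vee(e\ne i\wedge\neg q)\big).$$

**Lemma 3.** *On words satisfying the clock and these definitions, $\mathrm{Delay}(p,q)$ holds if and only if $\mathrm{Cover}(s_i,(x,r_i))$ holds for both $i=0$ and $i=1$.*

*Proof.* Eventually, an $s_i$-window is a row with $e=i$ followed by the next row. Each value of $x$ occurs in it at exactly two positions, $t$ and $t+N$. The values of $r_i$ there are $w_t(p)$ and $\neg w_{t+N}(q)$. They include both bits exactly when $w_t(p)=w_{t+N}(q)$. Every sufficiently late row is the first half of an $s_0$-window or of an $s_1$-window. ∎

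So we may use Delay as a constraint, also for tuples. The idea of checking a memory by comparing the set of writes with the set of reads is familiar from off-line memory checking [2].

**Simulating a machine.** Let $M$ be a fixed alternating one-tape Turing machine, and let $\iota$ be an input. Suppose that $|\iota|\le N-2$ and that all computations on $\iota$ halt and stay within $N-2$ cells. We make the usual normalizations. Each configuration has two successors, numbered 0 and 1, which may coincide. Halting configurations are their own successors and are not universal. The accepting state is entered only on the leftmost cell. A reachable configuration is *winning* if $M$ accepts from it in the alternating sense.

We write configurations as words of length $N$ over a fixed alphabet $\Gamma$, with end markers at positions 0 and $N-1$ and with the state attached to the scanned symbol. We pad $\Gamma$ so that its size is a power of two. A fixed function $F:\Gamma^3\times\{0,1\}\to\Gamma$ gives the symbol at a position of a successor, from the three surrounding symbols and the number of the successor. It returns its middle argument if that is an end marker. Let $\mathrm{init}(x)$ be symbol $x$ of the initial configuration.

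Besides the clock, we use tuples $\sigma^-,\sigma,\sigma^+,\sigma^\uparrow$ that encode elements of $\Gamma$. We also use four bits: a restart flag $g$, a successor number $\gamma$, an opponent's choice $o$, and a stored copy $\hat o$ of that choice. Each of these bits $y$ has a companion $y^-$, with the constraint $\mathrm{Wire}(y,y^-)$. The set $\Phi(M,\iota)$ consists of the clock, these wires, and the following constraints.

1. $\mathrm{Wire}(\sigma,\sigma^-)$, $\mathrm{Wire}(\sigma^+,\sigma)$ and $\mathrm{Delay}(\sigma^\uparrow,\sigma)$.
2. $\mathrm{Always}(x\ne0\to y=y^-)$ for $y\in\{g,\gamma,\hat o\}$, and $\mathrm{Always}(x=0\to\hat o=o^-)$.
3. $\mathrm{Always}(\neg g\to\sigma^\uparrow=F(\sigma^-,\sigma,\sigma^+,\gamma))$.
4. $\mathrm{Always}(\sigma\text{ carries a universal state}\to\gamma=\hat o)$.
5. $\mathrm{Always}(g\to\sigma^\uparrow=\mathrm{init}(x))$ and $\mathrm{Always}(g\wedge x=1\to\sigma\text{ carries the accepting state})$.
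6. $\mathrm{Often}(g)$.

Their total size is polynomial in $n+|\iota|$.

Consider the following game. In each round Player In sets every proposition except $o$, and then Player Out sets $o$. Player In wins if the resulting word satisfies $\Phi(M,\iota)$.

**Lemma 4.** *Player In has a winning strategy if $M$ accepts $\iota$, and Player Out has one otherwise. If $M$ has no universal states, then $\Phi(M,\iota)$ is satisfiable if and only if $M$ accepts $\iota$.*

*Proof.* Suppose that $M$ accepts. Player In spells one winning configuration per row on $\sigma$, beginning with the initial one. At the start of a row he sets $\hat o$ to the last value of $o$, or arbitrarily in the first row. He sets $g$ exactly if the configuration contains the accepting state. If the configuration is universal he takes $\gamma=\hat o$, and otherwise he takes the number of a winning successor.

The next row is to spell the initial configuration if $g$ holds, and successor $\gamma$ otherwise. Since Player In now knows that row, he can set $\sigma^+$ and $\sigma^\uparrow$ correctly. His other propositions depend only on his present values and on the past. All computations halt, so $g$ recurs. Thus all constraints hold.

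For the converse, consider any word satisfying $\Phi(M,\iota)$. Choose a row with $g$ so late that no Always, Wire or Delay requirement fails from that row on. The next row spells the initial configuration. Whenever a later row spells a configuration without the accepting state, constraints 2 and 5 make $g$ false throughout it. Constraints 1 and 3 then force the following row to spell successor $\gamma$. Since $g$ recurs, this computation reaches the accepting state. This proves the last assertion of the lemma.

Now suppose that $M$ does not accept. Whenever $x=N-1$, Player Out inspects the last $N$ values of $\sigma^\uparrow$, including the one just played. If they spell a reachable universal configuration that is not winning, she sets $o$ to the number of a successor that is not winning. Suppose that a resulting play satisfied $\Phi(M,\iota)$. By constraints 2 and 4, the computation found above would follow her choices at all universal configurations. By induction, none of its configurations would be winning. This contradicts its reaching the accepting state. ∎

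## 4 Language Inclusion with Emerson-Lei Acceptance

### 4.1 Hanoi Omega-Automata with Two States

**Theorem 5.** *For every $k\ge2$, the $k$-state inclusion problem for Emerson-Lei HOA is EXPSPACE-complete. Hardness holds for universality of two-state HOA with conflict conditions.*

*Proof.* Membership is proved in [5]. For hardness, take a deterministic machine $M$ for an EXPSPACE-complete language, and choose $n$ polynomial in $|\iota|$. Apply Lemma 2 to $\Phi(M,\iota)$. By Lemma 4, the resulting automaton is universal exactly when $M$ rejects $\iota$. Finally, EXPSPACE is closed under complement. ∎

### 4.2 Explicit Automata with Three States

Over a small alphabet, a valuation has to be spelled out. Order the propositions as $p_1,\dots,p_\ell$. The *block* of a valuation $a$ is the word
$$(p_1,a(p_1))\cdots(p_\ell,a(p_\ell))\,\#.$$
An infinite word is *well formed* if one of its suffixes is a concatenation of blocks. Our constraints ignore finite prefixes, so they make sense on well-formed words.

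In the automata of this subsection and of Lemma 7, a state named 0 always has an unmarked loop on every letter. Two states suffice for the following two checks.

- **Format.** A word is ill formed exactly if some two-letter factor $ab$ occurs infinitely often that cannot occur in a concatenation of blocks. For each such factor, take an automaton with a marked transition $0\to1$ on $a$ and a transition $1\to0$ on $b$.
- **Clauses.** For a clause $\theta$, take a marked transition $0\to1$ on $\#$ and a transition $1\to0$ on $\#$. State 1 loops on the letters $(p,b)$ that do not satisfy $\theta$. A well-formed word is in the tail language exactly if it violates $\mathrm{Always}(\theta)$.

**Theorem 6.** *For every $k\ge3$, the $k$-state inclusion problem for explicit Emerson-Lei automata is EXPSPACE-complete. Hardness holds for universality.*

*Proof.* Membership follows by encoding letters as valuations. For hardness, take $\Phi(M,\iota)$ as in Theorem 5. By introducing a fresh proposition for each subformula, we may assume that every Always constraint concerns a clause. Order the propositions so that those delimiting windows come last. These do not occur in any tuple $\kappa$.

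By Lemma 1 and the two checks above, it remains to recognize violations of the other constraints on well-formed words.

For $\mathrm{Often}(g)$, take one state with marked loops on all letters except $(g,1)$.

For $\mathrm{Wire}(p,q)$, take one automaton for each bit $b$. It has a marked transition $0\to1$ on $(p,b)$, a transition $1\to2$ on $\#$, and a transition $2\to0$ on $(q,1-b)$. States 1 and 2 loop on all letters except $\#$.

For $\mathrm{Cover}(s,\kappa)$, use the condition of Figure 1 and these transitions:

- $0\to1$ on $(s,1)$, with color $\star$;
- $1\to2$ on $(\kappa_j,1-b)$, with color $(j,b)$;
- $2\to1$ on $(s,0)$, and $2\to0$ on $(s,1)$;
- loops at 1 and 2 on all letters except $(s,0)$ and $(s,1)$.

Between the $s$-letters of two consecutive blocks, the only $\kappa$-letters are those of the second block. A path that crosses a window therefore takes exactly one transition $1\to2$ for each block of the window. It can use the color $(j,b)$ there exactly if $\kappa_j\ne b$ in that block. The argument of Lemma 2 now applies. ∎

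### 4.3 Explicit Automata with Two States

The last automaton uses one state to wait and two states to inspect a block. We show that the complexity drops to coNEXP when only two states are available. We prove hardness first.

**Lemma 7.** *Universality of explicit two-state Emerson-Lei automata is coNEXP-hard.*

*Proof.* A *dependency quantified Boolean formula* consists of a formula $\theta(x_1,\dots,x_n,y_1,\dots,y_r)$ and sets $D_i\subseteq\{x_1,\dots,x_n\}$. It is true if each $y_i$ can be chosen as a function of the variables in $D_i$ so that $\theta$ holds for all $x$. Deciding truth is NEXP-complete [11]. We may take $\theta$ in conjunctive normal form, by adding variables $y_i$ that depend on all of $x$.

For a well-formed word, let $V$ be the set of valuations whose blocks recur. Use Lemma 1 to unite the format check, the checks for the clauses of $\theta$, and the following automata.

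The first has states 1 and 2, with loops on all letters except $\#$. It has transitions $1\to2$ on $(x_j,1-b)$ with color $(j,b)$, and a transition $2\to1$ on $\#$. Its condition is $\bigwedge_j(\mathsf{Fin}(j,0)\vee\mathsf{Fin}(j,1))$. A path must move from 1 to 2 in every complete block. Hence a well-formed word is in its tail language exactly if some value of $x$ is absent from $V$.

There is one further automaton for each $i$. It has transitions $0\to1$ and $1\to0$ on $\#$. State 1 loops on each letter $(p,b)$ with color $(p,b)$. The condition is
$$\mathsf{Inf}(y_i,0)\wedge\mathsf{Inf}(y_i,1)\wedge\bigwedge_{p\in D_i}\big(\mathsf{Fin}(p,0)\vee\mathsf{Fin}(p,1)\big).$$
Each excursion from state 0 reads a whole block. Hence a well-formed word is in its tail language exactly if two members of $V$ agree on $D_i$ and differ on $y_i$.

The union therefore rejects exactly the well-formed words for which every member of $V$ satisfies $\theta$, every value of $x$ occurs in $V$, and each $y_i$ is a function of $D_i$ on $V$. Such a word exists if and only if the formula is true. ∎

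**Products of matrices.** For the upper bound, we show that counterexamples can be shortened to exponential length. Consider the semiring $\{0,1,2\}$ with addition $\max(a,b)$ and multiplication $\min(ab,2)$. Its elements will stand for "no path", "a path" and "a path through a specified color". Let $\mathbb M$ be the monoid of $2\times2$ matrices over this semiring.

**Lemma 8.** *Let $|\Sigma|=m$, let $H$ be a set of morphisms $\Sigma^*\to\mathbb M$, and let $w\in\Sigma^*$. As $y$ ranges over the prefixes of $w$, the tuple $(h(y))_{h\in H}$ takes at most $(3|H|+1)\,2^{O(m^{10})}$ values.*

The trivial bound is $81^{|H|}$. We will have exponentially many morphisms, so we need the linear dependence on $|H|$. Related counting problems arise for free spectra of monoids; see Kitaev and Seif [8] for the six-element Perkins monoid. Our proof uses two ideas from semigroup theory. A relation that contains a permutation is the product of a reflexive relation and a permutation (see [6]). Products of reflexive relations are determined by short scattered subwords (see [14]).

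*Proof.* Call a matrix *Hall* if both its diagonal entries are nonzero or both its off-diagonal entries are nonzero. We first treat products of Hall matrices.

**Claim 9.** *There is a map $\tau$ on $\Sigma^*$ with $2^{O(m^9)}$ values and the following property. If $\tau(y)=\tau(y')$, and a morphism $h$ sends every letter of $y$ and $y'$ to a Hall matrix, then $h(y)=h(y')$.*

*Proof.* For $y=a_1\cdots a_L$ and $\beta\in\mathbb F_2^\Sigma$, put
$$e_t=\beta(a_1)+\dots+\beta(a_{t-1}),\qquad y^\beta=(a_1,e_1)\cdots(a_L,e_L).$$
For a word $z$ over $\Sigma\times\mathbb F_2$ of length at most 3, let $Z_z(y)$ be the set of all $\beta$ for which $z$ is *not* a scattered subword of $y^\beta$. Let $\tau(y)$ consist of all the sets $Z_z(y)$ and of the parity of the number of occurrences of each letter in $y$.

We count the values of $\tau$. For $z=(b_1,\varepsilon_1)\cdots(b_r,\varepsilon_r)$, the set $Z_z(y)$ is the common zero set of the polynomials
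$$\prod_{i=1}^r(e_{t_i}+\varepsilon_i+1),\qquad\text{where }t_1<\dots<t_r\text{ and }a_{t_i}=b_i\text{ for all }i.$$
Each $e_t$ is linear in $\beta$. So these polynomials have degree at most 3, and they lie in a fixed $\mathbb F_2$-vector space of dimension $D=O(m^3)$. Their common zero set depends only on their span, and there are at most $2^{D^2}$ subspaces. As there are $O(m^3)$ words $z$, the map $\tau$ has $2^{O(m^9)}$ values.

Now fix $h$ as in the claim, and let $J$ be the permutation matrix that exchanges the two indices. Choose $\beta$ so that $h(a)J^{\beta(a)}$ has both diagonal entries nonzero whenever $h(a)$ is Hall. For these letters, the matrix
$$h'(a,e)=J^e\,h(a)\,J^{e+\beta(a)}$$
also has both diagonal entries nonzero. Extend $h'$ to a morphism. The inner powers of $J$ cancel, so $h'(y^\beta)=h(y)J^{e_{L+1}}$. The bit $e_{L+1}$ is determined by $\beta$ and the letter parities. It thus suffices to show that $h'(y^\beta)$ is the entrywise maximum of the matrices $h'(z)$, taken over the scattered subwords $z$ of $y^\beta$ of length at most 3.

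Every factor is entrywise at least the identity matrix. So deleting factors cannot increase an entry of the product.

Conversely, take a path from $p$ to $q$ that attains a nonzero entry of the product. If its weight is 1, keep one step from $p$ to $q$ if $p\ne q$, and keep no step otherwise. If its weight is 2, keep one step $p'\to q'$ of weight 2. There are only two indices. So if $p\ne p'$, the path has an earlier step $p\to p'$, and if $q'\ne q$, it has a later step $q'\to q$. Keep these as well. In both cases, at most three steps remain, and they form a path from $p$ to $q$ of the same weight. ◁

The *profile* of a word $y$ consists of:

- the letters of $y$, listed in the order of their last occurrences;
- the value $\tau(y)$;
- for each letter $a$ of $y$, the value of $\tau$ on the suffix after the last $a$.

There are $2^{O(m^{10})}$ profiles.

Fix $h\in H$, and call a letter $a$ a *reset* if $h(a)$ is not Hall. Then $h(a)$ has a zero on the diagonal and a zero off the diagonal, so it has a zero row or a zero column. We can therefore fix a factorization $h(a)=\lambda_a\rho_a$ into a column vector and a row vector.

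If $y$ contains no reset, its profile determines $h(y)$, by Claim 9. Otherwise write $y=y_1ay_2$, where $a$ is the last reset, and put $\mu_h(y)=h(y_1)\lambda_a$. Then
$$h(y)=\mu_h(y)\,\rho_a\,h(y_2).$$
The profile determines $a$. By Claim 9, it also determines $h(y_2)$.

Appending a letter that is not a reset leaves $\mu_h$ unchanged. Appending a reset $b$ multiplies $\mu_h$ by the *scalar* $\rho_ah(y_2)\lambda_b$. A running product of scalars can only move forward in the sequence $1,2,0$. So along the prefixes of $w$, the vector $\mu_h$ changes at most three times, counting the moment when it becomes defined.

The prefixes of $w$ therefore split into at most $3|H|+1$ intervals on which no $\mu_h$ changes. Within each interval, the profile determines the whole tuple. ∎

**Lemma 10.** *Let $\mathcal A$ be an explicit Büchi automaton and $\mathcal B$ an explicit two-state Emerson-Lei automaton with $d$ colors, both over $m$ letters. If there is a counterexample, there is one of length at most $|Q_{\mathcal A}|\,2^{O(d+m^{10})}$.*

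*Proof.* For $X\subseteq[d]$ and $c\in X$, define a morphism $h_{X,c}$ as follows. Consider the paths of $\mathcal B$ from $p$ to $q$ that read $y$ and use only colors in $X$. The entry $h_{X,c}(y)[p,q]$ is 0 if there is no such path, 2 if one of them uses $c$, and 1 otherwise. Let $H$ be the set of these morphisms, so that $|H|\le d2^d$.

Let $X$ be nonempty. A path from $p$ to $p$ on a word in $v^+$ with color set exactly $X$ exists if and only if each $c\in X$ has some $j\ge1$ with $h_{X,c}(v)^j[p,p]=2$. For the "if" direction, concatenate the cycles obtained for the different $c$. Reachability can be read from $h_{[d],1}$. So by (L), the values $h(u)$ and $h(v)$ for $h\in H$ determine whether $\mathcal B$ accepts $uv^\omega$.

Take a shortest counterexample, together with its paths in $\mathcal A$. No two nonempty prefixes of $v$ have both the same tuple of values and the same state of $\mathcal A$, since we could delete the factor between them. The same holds for $u$. Lemma 8 gives the bound. ∎

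A nondeterministic machine can guess such a counterexample and check it in exponential time, using the criterion in the proof. With Lemma 7, this gives the following result.

**Theorem 11.** *The two-state inclusion problem for explicit Emerson-Lei automata is coNEXP-complete, and so is two-state universality.*

It is not known whether coNEXP differs from EXPSPACE. The lengths of rejected words, however, separate the two models unconditionally.

**Corollary 12.** *A non-universal explicit two-state Emerson-Lei automaton of size $n$ rejects some $uv^\omega$ with $|uv|\le2^{n^{O(1)}}$. In contrast, there are non-universal two-state Emerson-Lei HOA of size $n^{O(1)}$ for which every rejected $uv^\omega$ has $|v|\ge2^{2^n}$.*

*Proof.* The first statement follows from Lemma 10. For the second, let $M$ be a deterministic machine that, on input $1^n$, runs a binary counter with $2^n$ bits and then accepts. Apply Lemma 2 to $\Phi(M,1^n)$, with a clock of $O(n)$ bits. By the proof of Lemma 4, every rejected word has infinitely many positions with $g$, and infinitely many stretches of length at least $2^{2^n}$ without $g$. ∎

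### 4.4 Automata with One State

Let $\mathcal B$ have one state, which we may assume to be initial. Let $\mathrm{col}(a)$ be the set of colors of the loops that read $a$. For a set $\Lambda$ of letters, put $\mathrm{col}(\Lambda)=\bigcup_{a\in\Lambda}\mathrm{col}(a)$. A letter $a$ is *blocked* if $\mathrm{col}(a)$ is empty. A nonempty set $\Lambda$ is *good* if some accepting $X\subseteq\mathrm{col}(\Lambda)$ meets $\mathrm{col}(a)$ for every $a\in\Lambda$.

A word is accepted exactly if it has no blocked letter and its set of recurring letters is good. In one direction, take for $X$ the recurring colors of an accepting run. In the other, let the run cycle through $X\cap\mathrm{col}(a)$ on the successive occurrences of each recurring letter $a$.

**Theorem 13.** *The one-state inclusion problem with Emerson-Lei acceptance is $\Pi_3$-complete for HOA and $\Pi_2$-complete for explicit automata. Hardness holds for universality.*

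*Proof.* **Lower bound for HOA.** Given a formula $\exists\bar x\,\forall\bar y\,\exists\bar z\,\varphi$, use its variables as propositions. With Lemma 1, unite the following one-state automata:

- the automaton for violations of $\mathrm{Always}(\varphi)$;
- for each $i$, an automaton with differently colored loops on $x_i$ and $\neg x_i$, both required to recur;
- an automaton with loops on $y_j\ne b$ of color $(j,b)$, and with condition $\bigwedge_j(\mathsf{Fin}(j,0)\vee\mathsf{Fin}(j,1))$.

A word is rejected exactly if its recurring letters satisfy $\varphi$, agree on $\bar x$, and exhibit every value of $\bar y$. Such a word exists if and only if the formula is true.

**Lower bound for explicit automata.** Given $\forall x_1\dots x_n\exists\bar y\,\varphi$, use the alphabet $[n]\times\{0,1\}$. For each $i$, take an automaton with marked loops on all letters except $(i,0)$ and $(i,1)$. Take one more automaton that reads each letter $(i,b)$ with any of the colors $(i,b)$, $\circ$, $y_1,y_2,\dots$. Its condition is
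$$\bigwedge_i\big(\mathsf{Inf}(i,0)\vee\mathsf{Inf}(i,1)\big)\ \wedge\ \varphi\big[x_i:=\mathsf{Inf}(i,1),\ y_j:=\mathsf{Inf}(y_j)\big].$$
Unite these automata with Lemma 1.

Words in which some index does not recur are accepted. In any other word, choose a recurring letter $(i,\xi_i)$ for each $i$. If $\varphi(\xi,\eta)$ holds for some $\eta$, there is an accepting run whose recurring colors are $\circ$, the $(i,\xi_i)$, and the $y_j$ with $\eta_j=1$. Conversely, if some $\xi$ has no such $\eta$, then $((1,\xi_1)\cdots(n,\xi_n))^\omega$ is rejected. So the union is universal exactly if the formula is true.

**Upper bounds.** For a state $f$ of $\mathcal A$ and a set $U$ of colors of $\mathcal B$, an *$(f,U)$-cycle* is a nonempty word that $\mathcal A$ can read from $f$ to $f$ and whose letters all satisfy $\mathrm{col}(a)\subseteq U$. We claim that inclusion fails exactly if one of the following holds.

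(a) $\mathcal A$ accepts a word with a blocked letter.

(b) There are a reachable accepting state $f$ and a set $U$ such that an $(f,U)$-cycle exists and, for every accepting $X\subseteq U$, some $(f,U)$-cycle contains a letter $a$ with $\mathrm{col}(a)\cap X=\emptyset$.

Suppose that $(u,v)$ is a counterexample without blocked letters. The set $\Lambda$ of letters of $v$ is not good, so (b) holds with $U=\mathrm{col}(\Lambda)$. Conversely, (a) refutes inclusion directly. Under (b), concatenate all the cycles that it provides. The set of letters of the resulting cycle is not good, so we obtain a counterexample.

Condition (a) is in NP. The cycles in (b) can be taken of length at most $2|Q_{\mathcal A}|$, so (b) is a $\Sigma_3$ property. For explicit automata, the existence of these cycles is a graph reachability question, so (b) is a $\Sigma_2$ property. ∎

## 5 Language Inclusion with Rabin and Streett Acceptance

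Without a bound on the states, both conditions give PSPACE-complete problems [5]. With a fixed bound they behave differently. The Rabin lower bound below is a simple variant of Kozen's argument for intersections of automata [9].

**Theorem 14.** *The $k$-state inclusion problem for Rabin HOA is coNP-complete for $k=1$ and PSPACE-complete for every $k\ge2$. Hardness holds for universality.*

*Proof.* A single accepting loop with guard $\varphi$ is universal exactly if $\varphi$ is valid. This gives coNP-hardness. For membership when $k=1$, it suffices to test condition (b) above on the maximal accepting subsets of $U$. Each of these equals $U\setminus F_i$ for some Rabin pair $(E_i,F_i)$. So (b) is in NP.

For $k\ge2$, membership follows from [5]. For hardness, take a deterministic polynomial-space machine. Let tuples $y$ and $y'$ of propositions each encode an entire configuration. Impose $\mathrm{Wire}(y',y)$, $\mathrm{Often}(g)$, and Always constraints for
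$$\neg g\to(y'\text{ is the successor of }y),\qquad g\to(y\text{ is accepting and }y'\text{ is initial}).$$
These constraints are satisfiable exactly if the machine accepts. Now apply Lemma 2. ∎

**Theorem 15.** *For every fixed $k\ge1$, the $k$-state inclusion problem is coNP-complete for HOA with Streett, parity, Büchi or co-Büchi acceptance.*

*Proof.* Hardness follows from the single loop used above. For membership it suffices to treat Streett acceptance. Emptiness of explicit Streett automata is decidable in polynomial time [4], and hence so is acceptance of a given word $uv^\omega$. We therefore only need counterexamples of polynomial length.

Let $(u,v)$ be a counterexample. We can delete a factor of $u$ between two prefixes that reach the same state on the path of $\mathcal A$ and the same set of states of $\mathcal B$. So we may assume $|u|\le|Q_{\mathcal A}|2^k$. Let $R$ be the set of states of $\mathcal B$ reachable on words in $uv^*$. If $R$ is empty, we replace $v$ by a shortest cycle through the same state of $\mathcal A$. So assume that $R$ is nonempty.

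For $p\in R$, let $\mathcal F_p$ be the family of color sets of paths from $p$ to $p$ on words in $v^+$. Let $\mathcal F$ be the family of nonempty accepting sets. Both families are closed under union, and they are disjoint by (L).

We separate them by a parity condition, following an argument of Zielonka [15]. Unless both families are empty, their unions differ. Choose a color that lies in exactly one of the two unions. Give it a priority larger than all those assigned later, even if it lies in $\bigcup\mathcal F$ and odd otherwise. Discard the sets containing this color and repeat. Give priority 1 to any colors left over. We obtain a map $\pi_p:[d]\to[2d]$ whose maximum is even on every member of $\mathcal F$ and odd on every member of $\mathcal F_p$.

Order the priorities by $\cdots\prec5\prec3\prec1\prec2\prec4\prec\cdots$. The *$p$-value* of a path is its numerically largest $\pi_p$-priority. The *signature* of a nonempty word records, for all $p\in R$ and all states $q,q'$, the $\prec$-greatest $p$-value of a path from $q$ to $q'$ on that word, or that there is no such path. There are at most $(2d+1)^{k^3}$ signatures. The numerical maximum is monotone for $\preceq$ in each argument, so the signatures of two words determine that of their concatenation.

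By deleting factors, we obtain a word $v'$ that labels a cycle through the same state of $\mathcal A$, has the signature of $v$, and satisfies $1\le|v'|\le|Q_{\mathcal A}|(2d+1)^{k^3}$. For every $j\ge1$, the words $v^j$ and $v'^j$ have the same signature. Hence $R$ is unchanged, and every path from $p\in R$ to itself on a word in $v'^+$ has odd $p$-value. No such path has an accepting color set. By (L), $(u,v')$ is a counterexample. ∎

## 6 Hanoi Omega-Games with Nondeterministic Automata

Let the propositions of an HOA $\mathcal B$ be divided into inputs and outputs. In each round Player In chooses the inputs, and then Player Out chooses the outputs. Player Out wins the play if $\mathcal B$ accepts it. The problem is to decide whether she has a winning strategy. These games are determined, since $\mathcal L(\mathcal B)$ is $\omega$-regular.

For complete deterministic $\mathcal B$, these are the Hanoi omega-games of [5], which are in PSPACE. We show that this bound extends to nondeterministic automata with one state and fails for those with two.

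**Theorem 16.** *For every $k\ge2$, solving games given by nondeterministic Emerson-Lei HOA with at most $k$ states is 2EXPTIME-complete. Hardness holds with two states, a conflict condition and a single output proposition.*

*Proof.* Alternating exponential space equals 2EXPTIME [3]. For an alternating exponential-space machine $M$, apply Lemma 2 to $\Phi(M,\iota)$ and make $o$ the only output. By Lemma 4, Player Out wins exactly if $M$ does not accept $\iota$. Hardness follows because 2EXPTIME is closed under complement.

For membership, the union described in Section 2 gives an equivalent Büchi automaton of exponential size. Expand its guards and determinize it [12]. The resulting parity game has doubly exponentially many positions and exponentially many priorities. It can be solved in doubly exponential time. ∎

**Theorem 17.** *Solving games given by nondeterministic one-state Emerson-Lei HOA is PSPACE-complete.*

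*Proof.* **Lower bound.** Take a quantified Boolean formula with variables $x_1,\dots,x_n$, in order of quantification, and with matrix $\varphi$. Player Out owns the existential variables and Player In owns the others. In each round Player In chooses $j\in[n]$, the owner of $x_j$ chooses a bit $b$, and the color is $(j,b)$.

Player Out wins if some index does not recur. Otherwise, if some index recurs with both bits, the owner of the least such index loses. Otherwise, Player Out wins exactly if the limit assignment satisfies $\varphi$. This is an Emerson-Lei condition of polynomial size.

The winner of the formula game chooses each bit by applying a winning strategy for that game to the latest values of the earlier variables. If this is Player In, he also cycles through all indices. When all indices recur, a variable of the winner stabilizes at the prescribed value whenever all earlier variables stabilize. So the same player wins both games.

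**Upper bound.** We use the notions of Section 4.4 and apply the recursion of McNaughton and Zielonka [10, 15] to sets of letters. Blocked letters lose for Player Out, so we discard them. If some input then has no completion, Player In wins.

For a nonempty set $\Lambda$ of unblocked letters, define the game $G(\Lambda)$. Player In chooses an input occurring in $\Lambda$, and Player Out completes it to a letter of $\Lambda$. She wins if the set of recurring letters is good. There are two cases.

*The set $\Lambda$ is good.* For $c\in\mathrm{col}(\Lambda)$, let $\Lambda^c$ consist of the letters of $\Lambda$ whose input has no completion $a\in\Lambda$ with $c\in\mathrm{col}(a)$. We claim that Player Out wins $G(\Lambda)$ exactly if she wins $G(\Lambda^c)$ for every nonempty $\Lambda^c$.

This is necessary, since Player In can restrict himself to the inputs of $\Lambda^c$. For sufficiency, Player Out cycles through the colors $c$. She follows a fresh copy of her strategy for $G(\Lambda^c)$ until the input permits a letter $a$ with $c\in\mathrm{col}(a)$. She then plays that letter and moves to the next color. If she stays with one color forever, she wins. Otherwise the set $\Lambda'$ of recurring letters has $\mathrm{col}(\Lambda')=\mathrm{col}(\Lambda)$, so any witness that $\Lambda$ is good also works for $\Lambda'$.

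*The set $\Lambda$ is not good.* For an accepting $X\subseteq\mathrm{col}(\Lambda)$, let $\Lambda_X=\{a\in\Lambda:\mathrm{col}(a)\cap X\ne\emptyset\}$. Call $X$ *available* if every input of $\Lambda$ occurs in $\Lambda_X$. We claim that Player Out wins $G(\Lambda)$ exactly if she wins $G(\Lambda_X)$ for some available $X$.

This is clearly sufficient. If it fails, Player In cycles through the accepting sets $X\subseteq\mathrm{col}(\Lambda)$; if there are none, he wins every play. When $X$ is not available, he plays one input that is absent from $\Lambda_X$. When $X$ is available, he follows a fresh copy of his winning strategy for $G(\Lambda_X)$ until Player Out leaves $\Lambda_X$. If he stays with one $X$ forever, he wins. Otherwise, for each $X$ some letter outside $\Lambda_X$ recurs, so the set of recurring letters is not good.

It remains to bound the space. The set $\mathrm{col}(\Lambda^c)$ omits $c$. For $\Lambda_X$, either $\mathrm{col}(\Lambda_X)\subsetneq\mathrm{col}(\Lambda)$, or $X$ witnesses that $\Lambda_X$ is good. So a color disappears at least every second step, and the recursion has depth $O(d)$.

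We represent each set of letters by the sequence of choices of $c$ or $X$ that produced it. Membership in it is tested by enumerating valuations and calling the membership test of its parent. Goodness and availability are tested by enumerating valuations and color sets. Each level of these recursions uses polynomial space, and hence so does the whole algorithm. ∎
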